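# A Nearly Minimax Index Rule for Multi-Armed Bandits with Pure Setup Delays

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how large a fraction of the optimal reward an index policy can guarantee in the discounted multi-armed bandit problem with state-dependent setup delays. We assume non-negative rewards, no switching costs or setdown delays, and that no project is initially set up. Let $\kappa$ bound the ratio between the longest and shortest delay of each project, measured on a discounted scale. We prove that the best guarantee of a deterministic index rule, with ties broken by project label, is asymptotic to $(4/\kappa)^{1/3}$ as $\kappa\to\infty$. We also determine it to within 4% for every $\kappa\geqslant1$. For state-independent delays, it lies between $0.7747$ and $4/5$. The lower bound is achieved by a new index, whose computation takes quadratic time after the first stage of Niño-Mora's two-stage algorithm. For every $\kappa$, the new index has a strictly better guarantee than the Asawa–Teneketzis (Whittle) index, which guarantees at most $2/\sqrt\kappa$.

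**Keywords:** multi-armed bandits; setup delays; index policies; worst-case analysis; hysteresis

## 1. Introduction

### 1.1. Background

In the discounted *multi-armed bandit problem*, one of several Markovian projects is worked on in each period, while the others stay frozen. It is optimal to choose a project of largest Gittins index [1,2]. Banks and Sundaram [3] showed that no index policy is always optimal once switching is costly. Index policies remain attractive as heuristics, because they treat each project separately.

### 1.2. The Asawa and Teneketzis Index

With switching penalties, a project has a *continuation index*, used while it is set up, and a *switching index*, used otherwise. Asawa and Teneketzis [4] proposed such a pair, the *AT index*, and showed that it partly characterizes optimal policies. Dusonchet and Hongler [5] studied a two-index heuristic for continuous-state projects.

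Niño-Mora [6] extended the AT index to state-dependent setup delays and identified it as a Whittle index [7]. He gave an algorithm for it with a cubic first stage and a quadratic second stage. In his experiments on random instances with two or three projects, its average optimality gap stayed below 0.25%.

### 1.3. Earlier Performance Guarantees

Constant-factor guarantees are known in related models. Guha and Munagala [8] obtained them for budgeted Bayesian bandits with metric switching costs. Closest to our question, Li and Liu [9] proved that an index of AT type is a constant-factor approximation in an undiscounted cost-minimization problem with unit switching cost. For the model of [6], we know of no published worst-case ratio for an index policy, and of no published quantitative limit applying to all index policies.

### 1.4. Approach via Single-Project Inequalities

We bound the optimal value by an expected maximum of independent random variables, one per project. This is a form of Whittle's retirement formula [2]; see also [10,11]. We compare such maxima one project at a time, following the *local approximation* idea of Scully and Doval [12] and Chawla et al. [13].

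In those papers, each alternative follows a local policy fixed in advance. Here, the other projects determine when a project is interrupted and must be set up again. We therefore need inequalities that hold at every possible interruption level.

Our impossibility proof, like that in [3], uses the fact that a project carries the same index in every instance containing it.

### 1.5. Motivation and Goals

The experiments in [6] leave open whether the AT index is the right index to compute, particularly when delays vary with the state. Our first goal is to find an index with a better worst-case guarantee and the same order of computational cost. Our second goal is to find the limit of such improvements.

### 1.6. Contributions

All results assume non-negative rewards, setup delays as the only switching penalty, and no project initially set up. They are stated in terms of the *spread* $\kappa$ of a project's delays, defined in Section 2.

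For the first goal, we introduce the *padded index* and prove that it earns at least an explicit fraction $\rho_-(\kappa)$ of the optimum. For the second, we prove that no deterministic index rule, with ties broken by label, guarantees more than an explicit fraction $\rho_+(\kappa)$.

The two fractions differ by less than 4%, and both are asymptotic to $(4/\kappa)^{1/3}$. The AT index guarantees at most $2/\sqrt\kappa$, so it falls short of the best index by an unbounded factor as $\kappa$ grows.

### 1.7. Structure of the Paper and Notation

Section 2 gives the model, the index and the main theorem. Section 3 develops sufficient conditions for a guarantee, and Section 4 verifies them. Section 5 treats computation. Section 6 proves the impossibility result, Section 7 compares the bounds, and Section 8 concludes. Table 1 lists the main symbols.

**Table 1.** Main notation.

| Symbol | Meaning |
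|---|---|
| $\phi_i,\ \delta_i$ | setup delay transform, and $(1-\phi_i)/\phi_i$ |
| $F_i^\tau,\ G_i^\tau$ | normalized reward and work metrics |
| $\gamma_i$ | Gittins index |
| $W_i(y),\ U_i$ | optimal profit at price $y$, and the random variable representing it |
| $\eta,\ D_i$ | padding, and $\delta_i+\eta$ |
| $e_i,\ \Delta_i$ | padded switching index, and value at risk from an interruption |

## 2. The Model and the Padded Index

There are $M\geqslant2$ independent projects and a discount factor $0<\beta<1$. We omit project labels where possible. A project has a finite state space. Working on it for one period in state $i$ yields the reward $R_i$ and moves it to state $j$ with probability $p_{ij}$. Rested projects are frozen.

Each switch to a project in state $i$ takes an independent, non-negative integer delay $\xi_i$, during which nothing is earned. The project is then worked on for at least one period. Write $\phi_i\triangleq\mathbb E[\beta^{\xi_i}]$. This is the model of [6], under the following restrictions.

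**Assumption 1.**

(i) *$R_i\geqslant0$ and $0<\phi_i<1$ for every state $i$.*

(ii) *There are no setup costs, setdown costs or setdown delays.*

(iii) *No project is set up at time zero.*

We multiply all expected discounted rewards by $1-\beta$. With this normalization, $V^\pi$ is the value of policy $\pi$ and $V^*$ is the optimal value.

Put $\delta_i\triangleq(1-\phi_i)/\phi_i$. The *spread* of a project is $\max_i\delta_i/\min_i\delta_i$. A deterministic delay $T$ gives $\delta=\beta^{-T}-1$, so for short delays the spread is close to the ratio of the longest delay to the shortest. State-independent delays have spread one. No relation is imposed between the delays of different projects.

An *index rule* assigns real numbers $\lambda(0,i)$ and $\lambda(1,i)$ to the states of a project, as a deterministic function of $\beta$ and that project's parameters. Its policy compares $\lambda(1,\cdot)$ for the project that is set up with $\lambda(0,\cdot)$ for the others, and chooses a largest. Ties go to the smallest label. Some such convention is needed, since arbitrary tie-breaking could implement any policy.

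The *guarantee* of a rule at $\kappa$ is the infimum of $V^\pi/V^*$ over all instances with $V^*>0$ whose projects have spread at most $\kappa$. Both $M$ and $\beta$ vary in this infimum. Let $\rho^*(\kappa)$ be the supremum of the guarantees of all index rules.

### 2.1. Project Metrics

Consider a project that is worked on continuously from state $i$, and let $X(t)$ be its state. For a stopping time $0\leqslant\tau\leqslant\infty$ and a price $y\geqslant0$, define

$$F_i^\tau\triangleq(1-\beta)\mathbb E_i\Big[\sum_{t<\tau}\beta^tR_{X(t)}\Big],\qquad G_i^\tau\triangleq1-\mathbb E_i[\beta^\tau],\qquad W_i(y)\triangleq\max_\tau\,(F_i^\tau-yG_i^\tau).$$

Terms multiplied by $\beta^\tau$ vanish when $\tau=\infty$. The Gittins index is $\gamma_i\triangleq\max_{\tau\geqslant1}F_i^\tau/G_i^\tau$. We use the standard equation [2]

$$W_i(y)=\max\Big\{0,\ (1-\beta)(R_i-y)+\beta\sum_jp_{ij}W_j(y)\Big\}.\tag{1}$$

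The first term attains the maximum if and only if $\gamma_i\leqslant y$, and the second if and only if $\gamma_i\geqslant y$. Hence, if $\tau$ continues only in states with $\gamma\geqslant y$, then

$$W_i(y)=F_i^\tau-yG_i^\tau+\mathbb E_i[\beta^\tau W_{X(\tau)}(y)].\tag{2}$$

A *profile with cap $a$* is a convex, non-increasing, 1-Lipschitz function on $[0,\infty)$ that vanishes on $[a,\infty)$. These are exactly the functions $y\mapsto\mathbb E(Z-y)^+$ for random variables $Z\in[0,a]$: take $\mathbb P(Z>y)$ to be minus the right derivative. In particular,

$$W_i(y)=\mathbb E(U_i-y)^+\quad\text{for a random variable }U_i\in[0,\gamma_i].$$

A *$b$-run* is a stopping time $\tau\geqslant1$ that continues only in states with $\gamma\geqslant b$ and stops only in states with $\gamma\leqslant b$. By (2), the line $y\mapsto F_i^\tau-yG_i^\tau$ then supports $W_i$ at $b$. Thus

$$F_i^\tau-bG_i^\tau=W_i(b),\qquad \mathbb P(U_i>b)\leqslant G_i^\tau\leqslant\mathbb P(U_i\geqslant b).\tag{3}$$

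For $D>0$, let

$$\sigma_i(D)\triangleq\max_{\tau\geqslant1}\frac{F_i^\tau}{D+G_i^\tau}\leqslant\gamma_i.$$

This is the unique solution $y$ of $W_i(y)=Dy$. The AT index is given by $\lambda(0,i)=\sigma_i(\delta_i)$ and $\lambda(1,i)=\gamma_i$.

### 2.2. The Padded Index

For $0<\rho<1$, write $s\triangleq\sqrt{1-\rho^2}$ and $\zeta\triangleq(1+s)/\rho$, so that $\rho(\zeta^2+1)=2\zeta$. Define

$$K_+(\rho)\triangleq\frac{1-\rho}{\rho}\,\zeta^2=\frac{(1-\rho)(1+s)^2}{\rho^3},\qquad K_-(\rho)\triangleq\frac{1-\rho}{\rho}\,(\zeta^2-1)=\frac{2(1-\rho)s(1+s)}{\rho^3}.$$

Both functions decrease strictly from $\infty$ to $0$. Let $\rho_\pm(\kappa)$ be the solution of $K_\pm(\rho)=\kappa$. Then $\rho_+(1)=4/5$ and $\rho_-(1)=0.7747\ldots<7/9$.

For a project of spread $\kappa$, put $\rho\triangleq\rho_-(\kappa)$ and

$$\eta\triangleq\frac{1-\rho}{\rho}\min_i\delta_i,\qquad D_i\triangleq\delta_i+\eta,\qquad e_i\triangleq\sigma_i(D_i),\qquad\Delta_i\triangleq\rho W_i(e_i/\rho).$$

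Its *padded index* is

$$\lambda(0,i)\triangleq e_i,\qquad\lambda(1,i)\triangleq\max\{\gamma_i,\ \Delta_i/\eta\}.\tag{4}$$

Each project uses its own spread, so (4) is a single rule that needs no information about the other projects.

The switching index is the AT index for a lengthened delay. The quantity $\Delta_i$ bounds the value that an interruption puts at risk in our analysis. If the best competing index is $b$, the project is kept at least until $\Delta_i\leqslant\eta b$. We will show that the padding $\eta$ pays for this extra persistence.

### 2.3. The Main Result

**Theorem 1.** *Under Assumption 1, the following holds for every $\kappa\geqslant1$.*

(a) *The padded index policy earns at least $\rho_-(\kappa)V^*$ whenever all projects have spread at most $\kappa$.*

(b) *No index rule has a guarantee above $\rho_+(\kappa)$, even on two-state projects with deterministic transitions.*

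(c) *We have $\rho_-(\kappa)>0.96\,\rho_+(\kappa)$ and $\rho_+(\kappa)-\rho_-(\kappa)\leqslant2/(3\kappa)$. Moreover, $\rho^*(\kappa)\sim(4/\kappa)^{1/3}$ as $\kappa\to\infty$.*

(d) *The guarantee of the AT index is at most $(1+2\sqrt\kappa)/(1+\sqrt\kappa)^2$, which is less than both $\rho_-(\kappa)$ and $2/\sqrt\kappa$.*

## 3. Sufficient Conditions for a Performance Guarantee

### 3.1. An Upper Bound on the Optimal Value

Define $w_i(y)\triangleq\phi_i(W_i(y)-\delta_iy)^+$. Since $\phi_i(1+\delta_i)=1$, this is a profile. Let $Z_i$ be a random variable representing it.

**Lemma 1.** *If project $m$ starts in state $i_m$, then $V^*\leqslant\mathbb E\max_mZ_{m,i_m}$, where the variables are independent.*

**Proof.** At each decision period, attach to a project in state $j$ the variable $U_j$ if it has ever been set up, and $Z_j$ otherwise. Let $H$ be the expected maximum of these variables, taken to be independent.

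Suppose that a project in state $j$ is chosen, and let $Y$ be the maximum of the other variables. If the project has been set up before, then $H=\mathbb E[Y+W_j(Y)]$. Otherwise,

$$H=\mathbb E[Y+w_j(Y)]\geqslant\phi_j\,\mathbb E[Y+W_j(Y)].$$

By (1),

$$\mathbb E[Y+W_j(Y)]\geqslant(1-\beta)R_j+\beta\sum_kp_{jk}\,\mathbb E[Y+W_k(Y)].$$

The right-hand side is non-negative. The expected reward of the action plus the discounted next value of $H$ equals that right-hand side, multiplied by $\phi_j$ if a setup is needed. It is therefore at most $H$ in every case. Since $H$ is bounded, iteration gives $V^\pi\leqslant H$ at time zero for every policy $\pi$. □

### 3.2. A Lower Bound on the Value of an Index Policy

Given an index rule, call a set $Q$ of states a *$b$-stopping set* if $\lambda(1,j)\leqslant b$ on $Q$ and $\lambda(1,j)\geqslant b$ off $Q$.

**Lemma 2.** *Let $\rho>0$, and suppose that a rule satisfies $0\leqslant\lambda(0,i)\leqslant\lambda(1,i)$. Suppose that each state $i$ of each project has a profile $\ell_i$ with cap $\lambda(0,i)$ such that:*

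(i) *$\ell_i(y)\geqslant\mathbb E(\rho Z_i-y)^+$ for all $y\geqslant0$;*

(ii) *whenever $0\leqslant y\leqslant b\leqslant\lambda(0,i)$, $Q$ is a $b$-stopping set, and $\tau$ is the first time $t\geqslant1$ with $X(t)\in Q$,*

$$\phi_i\Big(F_i^\tau-yG_i^\tau-\delta_iy+\mathbb E_i[\beta^\tau\ell_{X(\tau)}(y)]\Big)\geqslant\ell_i(y).\tag{5}$$

*Then the index policy earns at least $\rho V^*$.*

**Proof.** Represent the profiles of the current states by independent random variables, and let $L$ be their expected maximum. Divide time into *visits*, each consisting of a setup and the uninterrupted work that follows it.

At the start of a visit, the chosen project has the largest switching index of all projects. This includes the project just abandoned, because $\lambda(0,\cdot)\leqslant\lambda(1,\cdot)$. Let $i$ be the state of the chosen project, and let $b\leqslant\lambda(0,i)$ be the largest switching index of the others. The visit ends at a time $\tau$ of the form in (ii). The maximum $Y$ of the other projects' variables lies in $[0,b]$.

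The expected reward of the visit plus the discounted next value of $L$ is

$$\phi_i\,\mathbb E\big[F_i^\tau+\beta^\tau\big(Y+\ell_{X(\tau)}(Y)\big)\big].$$

Condition on $Y=y$ and use $\phi_iy=y-\phi_i\delta_iy$. By (5), the displayed quantity is at least $\mathbb E[Y+\ell_i(Y)]=L$. Every visit lasts at least one period and $L$ is bounded, so iteration gives $V^\pi\geqslant L$ at time zero.

By (i), replacing one project's variable with $\rho Z_i$ does not increase the expected maximum, as is seen by conditioning on the others. Make this replacement for each project in turn and apply Lemma 1. □

## 4. Application to the Padded Index

Fix a project, with the parameters of Section 2.2. Their definitions give $\rho<7/9$ and

$$\eta\leqslant(1-\rho)D_i,\qquad\rho D_i\leqslant\delta_i,\qquad D_i\leqslant\zeta^2\eta.\tag{6}$$

The last inequality holds because $\max_iD_i/\eta=1+\kappa\rho/(1-\rho)=\zeta^2$. Write

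$$\overline W_i(y)\triangleq\rho W_i(y/\rho)=\mathbb E(\rho U_i-y)^+,$$

so that $\Delta_i=\overline W_i(e_i)$. If $\tau$ continues only in states with $\gamma\geqslant y/\rho$, then (2) gives

$$F_i^\tau-yG_i^\tau+\mathbb E_i[\beta^\tau\overline W_{X(\tau)}(y)]=\overline W_i(y)+(1-\rho)F_i^\tau.\tag{7}$$

### 4.1. The Cost of an Interruption

Let $C_i$ be an event of probability $D_i/(1+D_i)$, independent of $U_i$. Define

$$\widehat Z_i\triangleq\begin{cases}e_i&\text{on }C_i,\\ \min\{U_i,e_i\}&\text{otherwise,}\end{cases}\qquad\qquad\widetilde Z_i\triangleq\begin{cases}e_i&\text{if }U_i>e_i,\\ \rho\widehat Z_i&\text{otherwise.}\end{cases}$$

Let $h_i(y)\triangleq\mathbb E(\widetilde Z_i-y)^+$, a profile with cap $e_i$. Since $W_i(e_i)=D_ie_i$, for $0\leqslant y\leqslant e_i$ we have

$$(1+D_i)\,\mathbb E(\widehat Z_i-y)^+=D_i(e_i-y)+W_i(y)-W_i(e_i)=W_i(y)-D_iy.\tag{8}$$

**Lemma 3.**

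(a) *$h_i(y)\geqslant\overline W_i(y)-\Delta_i$ for all $y\geqslant0$.*

(b) *If $0\leqslant y\leqslant b\leqslant e_i$ and $\tau$ is a $b$-run from $i$, then*

$$F_i^\tau-yG_i^\tau-D_iy+\mathbb E_i\big[\beta^\tau(\overline W_{X(\tau)}(y)-\eta b)^+\big]\geqslant(1+D_i)h_i(y).$$

**Proof.** We drop the subscript $i$ and the superscript $\tau$.

(a) Pointwise, $\widetilde Z\geqslant\min\{\rho U,e\}$. Hence $(\rho U-y)^+\leqslant(\widetilde Z-y)^++(\rho U-e)^+$. Take expectations.

(b) Suppose first that $y\geqslant\rho b$, and let $E\triangleq C\cup\{U>b\}$. Off $E$, we have $\widetilde Z=\rho U\leqslant y$. On $E$, we have $\widehat Z\geqslant b$ and $\widetilde Z\leqslant\widehat Z$. Therefore

$$(\widetilde Z-y)^+\leqslant(\widehat Z-b)^++(b-y)1_E.$$

By (3), $(1+D)\mathbb P(E)=D+\mathbb P(U>b)\leqslant D+G$. Using (8) and (3), we obtain

$$(1+D)h(y)\leqslant W(b)-Db+(b-y)(D+G)=F-yG-Dy,$$

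which suffices.

Suppose next that $y<\rho b$. By (7) and the first inequality in (6), the left-hand side in (b) is at least

$$\overline W(y)-Dy+(1-\rho)\big[F-(1-G)Db\big].$$

Let $p\triangleq\mathbb P(U>e)$. Then $p\leqslant G$ by (3), and $\widehat Z=e$ on $\{U>e\}$. Thus (3) and (8) give

$$F-(1-G)Db=(1+D)\big[\mathbb E(\widehat Z-b)^++bG\big]\geqslant(1+D)\big[p(e-b)+bp\big]=(1+D)pe.$$

Finally, $y<\rho e$ implies $h(y)=\mathbb E(\rho\widehat Z-y)^++(1-\rho)pe$. By (8),

$$(1+D)h(y)=\overline W(y)-Dy+(1-\rho)(1+D)pe,$$

and the claim follows. □

### 4.2. The Cost of Staying

The padded index may keep a project whose Gittins index is already below the best competing index $b$. The next result bounds the resulting loss. It is the step that determines $K_-$.

**Lemma 4.** *Let $Q$ be a $b$-stopping set for (4), and let $j\notin Q$ satisfy $\gamma_j<b$. If $\theta$ is the hitting time of $Q$, then $F_j^\theta-bG_j^\theta\geqslant-\eta b$.*

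**Proof.** Here $b>0$, so we may rescale rewards to make $b=1$. Put $x\triangleq\sqrt{1-\rho}$ and $c\triangleq(1+s/2)/(1+s)<1$. We first note that

$$\rho\leqslant c\leqslant\Big(\frac{1+x}{1+s}\Big)^2.\tag{9}$$

The left inequality is equivalent to $\sqrt{(1-\rho)/(1+\rho)}\geqslant\rho-1/2$. This holds for $\rho\leqslant7/9$, since $1/\sqrt8>5/18$. For the right inequality, $s=x\sqrt{1+\rho}\leqslant4x/3$, and so

$$(1+s)(1+s/2)\leqslant1+2x+8x^2/9\leqslant(1+x)^2.$$

*Step 1: every $k\notin Q$ has $\gamma_k\geqslant c$.* We may assume $\gamma_k<1$. Then $\Delta_k\geqslant\eta$ by (4), which forces $0<e_k<\rho\gamma_k$. Put $u\triangleq e_k/\gamma_k$. Bounding the convex function $W_k$ by its chord on $[e_k,\gamma_k]$ gives

$$\eta\leqslant\Delta_k\leqslant D_k\gamma_k\,\frac{u(\rho-u)}{1-u}\leqslant\zeta^2\eta\,\gamma_k(1-x)^2.$$

The last step uses (6) and the identity $(1-x)^2(1-u)-u(\rho-u)=(1-x-u)^2$. Since $\zeta(1-x)=(1+s)/(1+x)$, the claim follows from (9).

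*Step 2: reduction to an inequality for $U\triangleq U_j$.* Let $\nu$ be the first time at which $\gamma_{X(t)}<c$. By Step 1, $\nu$ is a $c$-run from $j$ and $\theta\leqslant\nu$. States in $Q$ have $\gamma\leqslant1$, so work between $\theta$ and $\nu$ has non-positive expected profit at price one. Hence, by (3),

$$F_j^\theta-G_j^\theta\geqslant F_j^\nu-G_j^\nu=W_j(c)-(1-c)G_j^\nu\geqslant-\mathbb E[(1-U)1_{\{U\geqslant c\}}].\tag{10}$$

*Step 3: the last expectation is at most $\eta$.* Write $e\triangleq e_j$. We know that $0\leqslant U\leqslant1$, that $0<e<\rho$, and that

$$\mathbb E(U-e)^+=D_je\leqslant\zeta^2\eta e,\qquad\mathbb E(\rho U-e)^+\geqslant\eta.\tag{11}$$

Let $v\triangleq\min\{c,e/\rho\}$, which lies in $(e,1)$ by (9). Define

$$P\triangleq\mathbb P(U\geqslant v),\qquad\Lambda\triangleq\mathbb E[(1-U)1_{\{U\geqslant v\}}],\qquad\mu\triangleq\frac{\rho-e}{1-v}.$$

Since $v\leqslant c$, it suffices to show that $\Lambda\leqslant\eta$.

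The first relation in (11) gives $(1-e)P-\Lambda\leqslant\zeta^2\eta e$. The function $u\mapsto(\rho u-e)^+$ vanishes on $[0,v]$, and on $[v,1]$ it lies below its chord $\rho-e-\mu(1-u)$. So the second relation gives $\eta\leqslant(\rho-e)P-\mu\Lambda$. Eliminating $P$ yields

$$\eta\leqslant\frac{\rho-e}{1-e}\,(\zeta^2\eta e+\Lambda)-\mu\Lambda.\tag{12}$$

The right-hand side of (12) is strictly decreasing in $\Lambda$, because $v>e$. Using $\rho(\zeta^2+1)=2\zeta$, its value at $\Lambda=\eta$ is

$$\eta\Big[1+\rho-\mu-\frac{z^2}{1-e}\Big],\qquad\text{where }z\triangleq\zeta e-1.$$

Thus $\Lambda\leqslant\eta$ will follow once we show that $\rho-\mu\leqslant z^2/(1-e)$.

If $e\leqslant\rho c$, then $\mu=\rho$ and this is clear. If $e>\rho c$, then $v=c$, and (9) gives $1-e<1-\rho^2=s^2$. In that case,

$$\rho-\mu=\frac{e-\rho c}{1-c}=\rho\Big(\frac{2z}{s}-1\Big)\leqslant\frac{\rho z^2}{s^2}\leqslant\frac{z^2}{1-e}.$$

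Hence $\Lambda\leqslant\eta$, and (10) completes the proof. □

### 4.3. Proving the Guarantee

**Proof of Theorem 1(a).** We verify the conditions of Lemma 2 for each project with its own value of $\rho$. This suffices, because condition (i) remains true when $\rho$ is decreased. Note that $0\leqslant e_i\leqslant\gamma_i\leqslant\lambda(1,i)$. Set

$$\ell_i(y)\triangleq\max\big\{h_i(y),\ \phi_i(\overline W_i(y)-\delta_iy)^+\big\}.$$

The second function equals $\mathbb E(\rho Z_i-y)^+$. It vanishes at $e_i$, since $\overline W_i(e_i)\leqslant\rho W_i(e_i)=\rho D_ie_i\leqslant\delta_ie_i$. Hence $\ell_i$ is a profile with cap $e_i$, and condition (i) holds.

For condition (ii), fix $0\leqslant y\leqslant b\leqslant e_i$ and a $b$-stopping set $Q$. Let $\theta$ be the first time $t\geqslant0$ with $X(t)\in Q$, and define

$$q_j\triangleq F_j^\theta-yG_j^\theta+\mathbb E_j[\beta^\theta\ell_{X(\theta)}(y)].$$

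We claim that

$$q_j\geqslant-\eta y\quad\text{if }j\in Q\text{ or }\gamma_j<b,\tag{13}$$

$$q_j\geqslant\overline W_j(y)-\eta b\quad\text{for every }j,\text{ if }y<\rho b.\tag{14}$$

For $j\in Q$, (13) holds because $q_j=\ell_j(y)\geqslant0$. For $j\notin Q$ with $\gamma_j<b$, Lemma 4 and $F_j^\theta\geqslant0$ give

$$q_j\geqslant(y/b)(F_j^\theta-bG_j^\theta)\geqslant-\eta y.$$

Inequality (14) holds on $Q$ by Lemma 3(a), since $\Delta_j\leqslant\eta b$ there. It also holds when $\gamma_j<y/\rho$, by (13), since then $\overline W_j(y)=0$. From any other state $j$, let $\nu\leqslant\theta$ be the first time that a state of one of these two kinds is reached. Then (7) gives

$$q_j=F_j^\nu-yG_j^\nu+\mathbb E_j[\beta^\nu q_{X(\nu)}]\geqslant\overline W_j(y)+(1-\rho)F_j^\nu-\eta b,$$

which proves (14).

Now let $\tau_0$ be the first time $t\geqslant1$ at which $X(t)\in Q$ or $\gamma_{X(t)}<b$. This is a $b$-run from $i$, because $\gamma_i\geqslant e_i\geqslant b$. Write $F$ and $G$ for its metrics. By the strong Markov property, the expression in parentheses in (5) equals

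$$N\triangleq F-yG-\delta_iy+\mathbb E_i[\beta^{\tau_0}q_{X(\tau_0)}].$$

We must show that $\phi_iN\geqslant\ell_i(y)$.

At $j=X(\tau_0)$, we have $q_j+\eta y\geqslant(\overline W_j(y)-\eta b)^+$. For $y<\rho b$, this follows from (13) and (14). For $y\geqslant\rho b$, it follows from (13), because $\gamma_j\leqslant b$ gives $\overline W_j(y)=0$. Since $D_i=\delta_i+\eta$, Lemma 3(b) yields $N\geqslant(1+D_i)h_i(y)$. Therefore $\phi_iN\geqslant h_i(y)\geqslant0$.

It remains to show that $N+\delta_iy\geqslant\overline W_i(y)$. By (3), the inequality $b\leqslant e_i$, and (6),

$$(1-\rho)F\geqslant(1-\rho)W_i(b)\geqslant(1-\rho)D_ib\geqslant\eta b.$$

If $y<\rho b$, then (14) and (7) give

$$N+\delta_iy\geqslant\overline W_i(y)+(1-\rho)F-\eta b\geqslant\overline W_i(y).$$

If $y\geqslant\rho b$, then (13) and (3) give

$$N+\delta_iy\geqslant W_i(b)-\eta b\geqslant\rho W_i(b)\geqslant\overline W_i(y).$$

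Thus (5) holds, and Lemma 2 applies. □

## 5. Computing the Padded Index in Two Stages

For an $n$-state project, the first stage of Niño-Mora's method ([6], Section 5.3) orders the states by Gittins index in $(4/3)n^3+O(n^2)$ arithmetic operations. Let $S^k$ consist of the $k$ highest states. For each $j\in S^k$, that stage also returns numbers $g_j^{(k)}$ and $\lambda_j^{(k)}$. In our normalization, these are $G_j^\tau$ and $F_j^\tau/G_j^\tau$, where $\tau$ is the exit time from $S^k$.

**Proposition 1.** *Given this output and $\rho$, the padded index can be computed in $O(n^2)$ arithmetic operations and comparisons.*

**Proof.** At any price $y$, it is optimal to continue exactly on the set $\{\gamma\geqslant y\}$, which is empty or equals some $S^k$. Hence

$$e_j=\max_{k:\,j\in S^k}\frac{g_j^{(k)}\lambda_j^{(k)}}{D_j+g_j^{(k)}},\qquad\Delta_j=\max_{k:\,j\in S^k}g_j^{(k)}\big(\rho\lambda_j^{(k)}-e_j\big)^+.$$

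Each maximum has at most $n$ terms. □

## 6. How Much Can Any Index Rule Guarantee?

We use two kinds of projects. Each starts in state $0$ and moves to the absorbing state $1$ after one period of work.

Project $A_a$ has a scale $a>0$ and parameters $\phi_0,\phi_1,r\in(0,1)$. Its delay transforms are $\phi_0$ and $\phi_1$. Any such values can be realized by delays supported on two consecutive integers. Its rewards are

$$R_0=\frac{a(1-\phi_0\beta)}{(1-\beta)\phi_0},\qquad R_1=ar.$$

Project $B$ has a one-period delay in both states, with $R_0=(1+\beta)/\beta$ and $R_1=0$. Its spread is one.

**Lemma 5.**

(a) *Working once on each of $N$ copies of $A_a$ earns $a(1-(\phi_0\beta)^N)$. Doing so with $N$ copies of $B$ earns $1-\beta^{2N}$, and no policy earns more than $1$ in total from copies of $B$.*

(b) *Staying with $A_a$ forever earns $a[1-\beta\phi_0(1-r)]$, and no policy earns more from that project.*

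(c) *In the instance $\{A_a,B\}$, a policy that works once on $A_a$ and then switches to $B$ earns at most $a[1-\beta\phi_0(1-\phi_1r)]+1-\beta^2$.*

**Proof.** The first setup and period of $A_a$ earn $a(1-\phi_0\beta)$ and discount the future by $\phi_0\beta$. For $B$, the corresponding numbers are $1-\beta^2$ and $\beta^2$. State $1$ of $A_a$ is worth $ar$ without interruption, and at most $\phi_1ar$ if a new setup is needed. Summing gives the stated values. The upper bounds hold because postponing a non-negative reward cannot increase its value. □

A rule that never leaves $A_a$ neglects other good projects, whereas a rule that can leave it may do so for a single copy of $B$. A discontinuous rule might try to avoid both outcomes by keeping the index of $B$ outside the interval between the two indices of $A_a$. The following proof excludes this by varying $a$.

**Proof of Theorem 1(b).** Let $\rho\triangleq\rho_+(\kappa)$ and $s\triangleq\sqrt{1-\rho^2}$. Choose

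$$\phi_0=s,\qquad r=\frac{\rho+s-1}{s},\qquad\phi_1=\frac{s(1-s)}{\rho+s-1}.$$

These numbers lie in $(0,1)$, because $\rho+s-1=s(1-s)+\rho(1-\rho)$. They satisfy

$$\phi_0(1-r)=1-\rho,\qquad\phi_0(1-\phi_1r)=1-\rho^2,\qquad\frac{\delta_1}{\delta_0}=\frac{\rho(1-\rho)}{(1-s)^2}=K_+(\rho)=\kappa.$$

Thus $A_a$ has spread $\kappa$. Staying with it forever earns $a\rho_\beta$, where $\rho_\beta\triangleq1-\beta+\beta\rho\in[\rho,1]$.

Suppose that some rule has guarantee $\alpha>\rho$ on these projects. Fix $\varepsilon>0$ and $\beta<1$ such that

$$(1+\varepsilon)\rho_\beta<\alpha,\qquad\rho+3(1-\beta)/\rho^2<\alpha.\tag{15}$$

Choose scales $\rho=a_0<a_1<\cdots<a_J=\rho^{-2}$ with $a_k\leqslant(1+\varepsilon)a_{k-1}$. Let $u_k$ and $v_k$ be the indices $\lambda(0,0)$ and $\lambda(1,1)$ of $A_{a_k}$, and let $z$ be the index $\lambda(0,0)$ of $B$. We establish three inequalities.

*First, $\min\{u_0,v_0\}<z$.* Otherwise, give $A_{a_0}$ the smallest label and add $N$ copies of $B$. The policy stays with $A_{a_0}$ forever and earns at most $\rho$, while $V^*\geqslant1-\beta^{2N}$. For large $N$, this contradicts the guarantee.

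*Second, $z<u_J$.* Otherwise, take $N$ copies of $B$ and give $A_{a_J}$ the largest label. The policy cannot start $A_{a_J}$ while an unused copy of $B$ remains. It therefore earns at most $1+\beta^{2N}a_J$, while $V^*\geqslant a_J\rho=1/\rho$. For large $N$, this is again a contradiction.

*Third, $\min\{u_k,v_k\}<u_{k-1}$ for $k\geqslant1$.* Otherwise, give $A_{a_k}$ the smallest label and add $N$ copies of $A_{a_{k-1}}$. The policy stays with $A_{a_k}$ forever and earns $a_k\rho_\beta$, while $V^*\geqslant a_{k-1}(1-(\phi_0\beta)^N)$. For large $N$, the ratio is below $\alpha$ by (15).

By the second inequality, there is a least $k$ with $z<u_k$. For this $k$, we have $\min\{u_k,v_k\}<z$. This follows from the first inequality if $k=0$, and from the third together with $u_{k-1}\leqslant z$ otherwise. Hence

$$v_k<z<u_k.$$

In the instance $\{A_{a_k},B\}$, the policy therefore works once on $A_{a_k}$ and then switches to $B$. By Lemma 5 and $a_k\geqslant\rho$,

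$$\frac{V^\pi}{V^*}\leqslant\frac{a_k(1-\beta+\beta\rho^2)+1-\beta^2}{a_k\rho}\leqslant\rho+\frac{3(1-\beta)}{\rho^2}<\alpha.$$

This contradiction completes the proof. □

## 7. Comparing the Bounds

**Proof of Theorem 1(c).** Abbreviate $\rho_\pm=\rho_\pm(\kappa)$, and note that $\rho_-<\rho_+$. Differentiation gives

$$-\frac{d\log K_+}{d\log\rho}=\frac1{1-\rho}+\frac2s,$$

which increases with $\rho$. From now on, evaluate $s$ at $\rho_-$. Since $K_+(\rho_+)=K_-(\rho_-)$,

$$\log\frac{K_+(\rho_-)}{K_+(\rho_+)}=\log\frac{1+s}{2s}\leqslant\frac{1-s}{2s}.$$

Put $g\triangleq s/(1-\rho_-)$. Then $s=2g/(1+g^2)$, and $1\leqslant g\leqslant3$ because $\rho_-<7/9$. The two displays yield

$$\log\frac{\rho_+}{\rho_-}\leqslant\frac{1-s}{2(g+2)}=\frac{(g-1)^2}{2(g+2)(g^2+1)}\leqslant\frac1{25}.\tag{16}$$

The last inequality is equivalent to $(3-g)(7-g)(2g-1)\geqslant0$. Hence $\rho_-/\rho_+\geqslant\exp(-1/25)>0.96$.

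Since $1-s\leqslant\rho_-^2$, (16) also gives $\log(\rho_+/\rho_-)\leqslant\rho_-^2/6$. Moreover, $\kappa=K_+(\rho_+)\leqslant4/\rho_+^3$. Therefore

$$\rho_+-\rho_-\leqslant\rho_+\log\frac{\rho_+}{\rho_-}\leqslant\frac{\rho_+^3}{6}\leqslant\frac2{3\kappa}.$$

Finally, $K_\pm(\rho)\sim4/\rho^3$ as $\rho\to0$, and parts (a) and (b) give $\rho_-\leqslant\rho^*(\kappa)\leqslant\rho_+$. □

**Proof of Theorem 1(d).** Consider the instance $\{A_a,B\}$ with

$$\phi_0=\frac{\sqrt\kappa}{1+\sqrt\kappa},\qquad\phi_1=\frac1{1+\sqrt\kappa},\qquad a=1+\varepsilon,\qquad ar=1-\varepsilon.$$

Project $A_a$ has spread $\kappa$. Its initial AT switching index is at least $1+\varepsilon$, and its Gittins index in state $1$ is $1-\varepsilon$. The initial AT switching index of $B$ is $1$. Hence Lemma 5(c) applies to the AT policy. Compare with Lemma 5(b), and let $\varepsilon\to0$ and $\beta\to1$. The guarantee is then at most

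$$\rho\triangleq1-\phi_0(1-\phi_1)=\frac{1+2\sqrt\kappa}{(1+\sqrt\kappa)^2}.$$

This number is at most $3/4$ and less than $2/\sqrt\kappa$.

With $x\triangleq\sqrt{1-\rho}$, we have $\kappa=x^2/(1-x)^2$, and so

$$\frac{K_-(\rho)}{\kappa}=\frac{2s(1+s)}{(1-x)(1+x)^3}.$$

The numerator exceeds $2$ because $s\geqslant\sqrt7/4$. The denominator is at most $27/16$. Thus $K_-(\rho)>\kappa$, which means that $\rho<\rho_-(\kappa)$. □

Table 2 evaluates the three bounds.

**Table 2.** Guaranteed fractions of the optimal value, rounded to three decimals.

| Spread $\kappa$ | AT index: at most | Padded index: at least | Any index rule: at most |
|---|---|---|---|
| 1 | 0.750 | 0.775 | 0.800 |
| 4 | 0.556 | 0.632 | 0.648 |
| 10 | 0.423 | 0.529 | 0.539 |
| 100 | 0.174 | 0.297 | 0.299 |
| 10,000 | 0.020 | 0.072 | 0.072 |

## 8. Conclusions

Under Assumption 1, the AT index is not the best index in the worst case, even for state-independent delays. Replacing the second stage of the algorithm in [6] by another quadratic computation gives a guarantee within 4% of the best possible for index rules. That guarantee is asymptotically best possible as the spread grows.

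We have not determined $\rho^*(\kappa)$ exactly for finite $\kappa$. The impossibility proof uses many projects and discount factors close to one, so better guarantees may hold when either is restricted. Our comparison also concerns worst cases only, and we make no claim that the padded index outperforms the AT index on the random instances of [6].

## References

1. Gittins, J.C. Bandit processes and dynamic allocation indices. *J. R. Statist. Soc. Ser. B* **1979**, *41*, 148–177.
2. Whittle, P. Multi-armed bandits and the Gittins index. *J. R. Statist. Soc. Ser. B* **1980**, *42*, 143–149.
3. Banks, J.S.; Sundaram, R.K. Switching costs and the Gittins index. *Econometrica* **1994**, *62*, 687–694.
4. Asawa, M.; Teneketzis, D. Multi-armed bandits with switching penalties. *IEEE Trans. Automat. Control* **1996**, *41*, 328–348.
5. Dusonchet, F.; Hongler, M.O. Priority index heuristic for multi-armed bandit problems with set-up costs and/or set-up time delays. *Int. J. Comput. Integr. Manuf.* **2006**, *19*, 210–219.
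6. Niño-Mora, J. Fast two-stage computation of an index policy for multi-armed bandits with setup delays. *Mathematics* **2021**, *9*, 52.
7. Whittle, P. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* **1988**, *25A*, 287–298.
8. Guha, S.; Munagala, K. Multi-armed bandits with metric switching costs. In Proceedings of the 36th International Colloquium on Automata, Languages and Programming (ICALP), 2009.
9. Li, J.; Liu, D. Multi-token Markov game with switching costs. *arXiv* **2021**, arXiv:2107.05822.
10. Weber, R. On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* **1992**, *2*, 1024–1033.
11. Brown, D.B.; Smith, J.E. Optimal sequential exploration: Bandits, clairvoyants, and wildcats. *Oper. Res.* **2013**, *61*, 644–665.
12. Scully, Z.; Doval, L. Local hedging approximately solves Pandora's box problems with nonobligatory inspection. *arXiv* preprint, **2024**.
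13. Chawla, S.; Christou, D.; Harlev, A.; Scully, Z. Combinatorial selection with costly information. *arXiv* **2024**, arXiv:2412.03860.
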